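# A Distribution-Free Geometric Approach to $k$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Split-and-merge heuristics are widely used to escape poor local solutions of $k$-means. For the Fission-Fusion framework of Hong, Qian, Chen and Zhang, the existing guarantee covers identical, well-separated balls. We give a deterministic instance of the framework that is accurate on every data set, from every initialization. For any reference clustering, it places a center within $O(\sqrt{\Gamma/n_s})$ of the mean of each cluster of size $n_s$. Here $\Gamma$ is a noise level that never exceeds the clustering cost and can be far smaller in high dimension. Consequently the algorithm is an $O(\min\{k,d\})$-approximation, and it recovers the clusters in polynomial time under a condition weaker than both the cost separation of Ostrovsky et al. and the spectral separation of Awasthi and Sheffet. An elbow in the $k$-means curve suffices. We show that the approximation ratio and the recovery condition are sharp for the algorithm, up to constants.

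## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data to the nearest center. Lloyd's algorithm [3] is the standard method, but it can stop at solutions that are arbitrarily bad. In high dimension this happens even for two Gaussian clusters [4].

A long line of heuristics repairs such solutions by splitting one cluster and merging others [5, 6, 7, 8]. Hong, Qian, Chen and Zhang [1] organize these into a framework called Fission-Fusion $k$-means (FFkm). It rests on a theorem of Qian, Zhang and Chen [2]: in a well-separated mixture, a local minimum consists of centers that fit several clusters and clusters that are fit by several centers.

The theory covers much less than the experiments. The recovery theorem of [1] concerns equal balls with equal weights, and its proof assumes that the right clusters are detected. The structure theorem behind it requires a separation polynomial in $k$. Clusters of different sizes and shapes, overlapping clusters, and detection rules suited to them are left as open problems in [1].

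In this paper we address these problems with no model for the data. We give one detection rule and prove that the algorithm can stop only when the fitted clusters are, in total, no more elongated than the noise allows. This has three consequences.

- On arbitrary data, including heavily overlapping clusters, the output is an $O(\min\{k,d\})$-approximation. With the 2-means fission of [1], the ratio is unbounded even in the plane.
- The true clusters are recovered under the spectral condition of [15], without seeding or dimension reduction. For sub-Gaussian mixtures the required squared separation is smaller by a factor of up to $k/\log k$.
- An optimal clustering is approximately recovered whenever the $k$-th center lowers the optimal cost by a large constant times as much as the next $O(k^2\log n)$ centers together.

## 2 Structure of Local Solutions

Let $X$ be a multiset of $n$ points in $\mathbb R^d$, and let $2\le k\le n$. For centers $\beta=(\beta_1,\dots,\beta_k)$, put
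$$G(\beta)=\sum_{x\in X}\min_j\|x-\beta_j\|^2 .$$
Let $\mathrm{OPT}_m$ be the minimum of this objective with $m$ centers. The fitted clusters, or *cells*, $A_1,\dots,A_k$ assign each point to a nearest center, with ties broken by index. For a matrix, $\|\cdot\|$ is the operator norm. The letter $C$ denotes absolute constants.

A *reference clustering* is any partition of $X$ into nonempty sets $C_1,\dots,C_{k^*}$ with $k^*\le k$. It may be a ground truth or an optimal solution, and the algorithm does not know it. Let $n_s$ and $\mu_s$ be the size and mean of $C_s$. For $x\in C_s$ put $e_x=x-\mu_s$. Let $E_P$ be the matrix with rows $e_x$, $x\in P$, and put $E=E_X$ and $G^*=\sum_x\|e_x\|^2$.

**Definition 2.1 (Noise level).**
$$\Gamma=\max\ \sum_{s=1}^{k^*}\sum_{j=1}^k\|E_{P_{sj}}\Pi\|^2 .$$
The maximum is over all partitions of each $C_s$ into possibly empty sets $P_{s1},\dots,P_{sk}$, and over all orthogonal projections $\Pi$ of rank at most $3k$.

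In a *$\sigma$-sub-Gaussian mixture*, the labels are fixed and each $x\in C_s$ equals $\mu_s^0+\xi_x$. The $\xi_x$ are independent and satisfy $\mathbb E e^{\langle v,\xi_x\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Their laws may all differ.

**Proposition 2.2.**

1. $G^*/n\le\|E\|^2\le\Gamma\le\min\{G^*,\,3k\|E\|^2\}$.
2. $\Gamma\le 6(G^*-\mathrm{OPT}_K)$, where $K=k^2\lceil5+\log_2n\rceil$.
3. In a $\sigma$-sub-Gaussian mixture, $\Gamma\le C\sigma^2(n\log k+kd+k^3)$ with probability at least $1-e^{-n}$.

On general data, each true cluster may be spread over many cells while each cell meets many true clusters. The associations of [2] then give no guidance. Two informal observations take their place.

**Clusters shared by distant centers.** If a tight cluster straddles the boundary between two distant centers, their midpoint is closer to the cluster than either center is.

**Clusters shared by nearby centers.** If the centers sharing a cluster are close together, a new center that helps one piece of the cluster helps all of it. Such a center can be sought along the long axis of a cell.

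We measure the elongation of a cell by
$$\Lambda_j=\max_{\|v\|=1}\sum_{x\in A_j}\langle x-\beta_j,v\rangle^2 .$$
For a maximizer $v_j$, we call the line $\beta_j+\mathbb Rv_j$ the *axis* of the cell.

## 3 From Structure to Algorithms

### 3.1 Fission-Fusion $k$-means

The *gain* of a point $c$ is the decrease in $G$ when $c$ is added as an extra center. The *candidates* are the points on the $k$ axes and the midpoints $(\beta_i+\beta_j)/2$.

> **Algorithm 1.** *Input:* data $X$, any $k$ centers $\beta$, and an iteration limit $L\le\infty$. Repeat at most $L$ times:
>
> **Step 1 (Detection).** Find a candidate $c$ of largest gain.
>
> **Step 2a (Fission).** Add $c$ to the centers.
>
> **Step 2b (Fusion).** Among the $k+1$ centers, remove the one whose removal increases $G$ least. The other cells absorb its points.
>
> **Step 3.** Run one or more Lloyd steps from the new centers, and also from $\beta$. If the better result has a smaller objective than $\beta$, it replaces $\beta$. Otherwise stop.
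>
> *Output:* $\beta$.

A Lloyd step leaves the center of an empty cell in place. Step 2b selects its center by the objective-increment rule of [1].

Along an axis the gain is piecewise quadratic with at most $2n$ breakpoints, so it can be maximized by sorting. Distances to midpoints follow from distances to centers. With single Lloyd steps, an iteration therefore needs $k$ leading singular vectors and $O(nk(d+k+\log n))$ further real operations. Our upper bounds only require $v_j$ to attain $\Lambda_j/2$.

### 3.2 Theoretical Guarantees

**Theorem 3.1 (Main Theorem).** *For every data set and every initialization, Algorithm 1 with $L=\infty$ terminates. For every reference clustering, its output satisfies*
$$\sum_{j=1}^k\Lambda_j\le C\,\Gamma,\tag{1}$$
$$\min_j\|\beta_j-\mu_s\|^2\le C\,\frac{\Gamma}{n_s}\quad\text{for every }s,\tag{2}$$
$$G(\beta)\le G^*+C\min\{k,d\}\,\Gamma.\tag{3}$$
*These inequalities already hold at one of the first $L_0=\lceil Ck^3\log^2n\rceil$ iterates, and (3) holds from then on. In particular, $G(\beta)\le C\min\{k,d\}\,\mathrm{OPT}_k$ whenever $L\ge L_0$.*

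The theorem assumes no separation or balance, and it allows $k$ to be over-specified. The bound $L_0$ depends on neither the initialization nor the spread of the data.

For recovery, let $k^*=k$ and suppose the means are distinct. Put
$$\Delta_s=\min_{t\ne s}\|\mu_s-\mu_t\|,\qquad \varepsilon=\frac{\Gamma}{\min_s n_s\Delta_s^2}.$$

**Theorem 3.2 (Recovery).** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $L>L_0$, then from every initialization the output satisfies, after relabeling,*
$$|A_s\triangle C_s|\le16\varepsilon n_s\quad\text{for every }s,\qquad G(\beta)\le G^*+C\varepsilon\Gamma .$$
*Suppose also that $L=\infty$ and*
$$\langle e_x,\mu_t-\mu_s\rangle\le\tfrac14\|\mu_t-\mu_s\|^2\quad\text{for all }s\ne t,\ x\in C_s.\tag{4}$$
*Then $A_s=C_s$ for every $s$.*

**Corollary 3.3.** *For a large enough $C$, each of the following implies $\varepsilon\le\varepsilon_0$.*

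**(a) Cost or spectral separation.** *For all $s$, $n_s\Delta_s^2\ge C\min\{G^*,k\|E\|^2\}$.*

**(b) An elbow.** *The reference clustering is optimal and, with $K=k^2\lceil5+\log_2n\rceil$,*
$$\mathrm{OPT}_{k-1}-\mathrm{OPT}_k>C\,(\mathrm{OPT}_k-\mathrm{OPT}_K).$$

**(c) Mixtures of any sizes and shapes.** *The data follow a $\sigma$-sub-Gaussian mixture with $n\ge k^3$, and*
$$n_s\|\mu^0_s-\mu^0_t\|^2\ge C\sigma^2(n\log k+kd)\quad\text{for all }s\ne t.$$
*Here the implication holds with probability at least $1-e^{-n}$. If also $\|\mu^0_s-\mu^0_t\|^2\ge C\sigma^2\log n$ for all $s\ne t$, then with $L=\infty$ recovery is exact with probability at least $1-2/n$.*

The next theorem shows that the analysis is tight. It also shows that a bounded ratio in fixed dimension requires a change to the fission step of [1].

**Theorem 3.4 (Bad Stopping Points).**

1. *For $k\ge4$ and $d\ge2$, there are data and centers at which Algorithm 1 stops with $G(\beta)\ge\min\{k,d\}\,\mathrm{OPT}_k/C$.*
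2. *For $k\ge18$, there are data with $k$ equal-sized clusters, and centers at which Algorithm 1 stops, such that every cell contains exactly a $1/k$ fraction of every cluster. Nevertheless:*
   - *$\varepsilon\le9/2$ and $n_s\Delta_s^2=\frac49k\|E\|^2$;*
   - *the empirical law of each cluster is $\sigma$-sub-Gaussian, with $\Delta_s^2\ge\sigma^2k\log k/C$;*
   - *$\mathrm{OPT}_{k-1}-\mathrm{OPT}_k\ge\frac{k^2}{18m}(\mathrm{OPT}_k-\mathrm{OPT}_m)$ for every $m>k$.*
3. *Suppose fission uses an optimal 2-means solution of a cell, and fusion replaces two centers by a point on the segment joining them. For every $k$ divisible by $4$, there are data in $\mathbb R^2$ and centers with $G(\beta)\ge(k/480)\,\mathrm{OPT}_k$ that no iteration of FFkm improves, whatever detection rules it uses.*

Thus the threshold $\varepsilon_0$ is of the right order, and $K$ in Corollary 3.3(b) cannot be replaced by $o(k^2)$. All proofs are in the Appendix.

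## 4 Related Work and Connection

### 4.1 Split, Merge and Swap Operations

Splitting and merging go back to ISODATA [5]. Splitting along a principal direction is used by Boley [9], and insertion at a midpoint by Fritzke [10]. We are not aware of an earlier distribution-free accuracy guarantee for split-and-merge $k$-means.

An iteration of Algorithm 1 is a swap whose new center comes from a small geometric family. Swaps with a dense set of candidates [11], or with sampled data points [12], give constant-factor approximations. This is better than our ratio when $k$ and $d$ are both large. However, a constant-factor guarantee yields (2) only with $G^*$ in place of $\Gamma$. For a large sample from spherical Gaussians, $G^*$ is about $\sigma^2nd$, while $\Gamma=O(\sigma^2n\log k)$.

### 4.2 Additional Related Work

Ostrovsky et al. [13] recover clusters when $\mathrm{OPT}_{k-1}\ge C\,\mathrm{OPT}_k$. Corollary 3.3(b) weakens this by subtracting the noise floor $\mathrm{OPT}_K$ from both sides.

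Kumar and Kannan [14] introduced spectral separation, and Awasthi and Sheffet [15] reduced it to condition (a). Their algorithms project the data, run an approximation algorithm, and then refine. Cohen-Addad and Schwiegelshohn [16] analyze multi-swap local search under spectral separation, also after a projection. The margin required in [15] for exact recovery is milder than (4).

For balanced sub-Gaussian mixtures with $d\ge k$ and many samples, condition (a) needs squared separation of order $\sigma^2k^2$. So does the analysis of suitably initialized Lloyd iterations in [17]. Corollary 3.3(c) needs $\sigma^2k\log k$. Methods other than local search can do better in this model. Semidefinite programming reaches $\sigma^2k$ [18], and for Gaussians, higher-moment methods reach $\sigma^2k^\gamma$ for any fixed $\gamma>0$ [19].

Our proofs borrow three ideas. Mapping each reference mean to its nearest fitted center is standard in swap analyses [11]. Replacing sets by their centroids, at a cost measured by further subdivision, appears in [20]. The finishing arguments of Appendix B follow the pattern of [14, 15].

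## 5 Discussion

**Limits of the results.** The constants are large and have not been optimized. Our iteration bound is not linear in $k$, and it is proved for the approximate conclusions only; exact recovery is proved at termination. For equal balls of radius $r$ in low dimension, Theorem 3.2 requires separation of order $r\sqrt k$, so it does not imply the constant-separation statement of [1]. The lower bounds use adversarial initializations.

**Further moves.** The upper bounds use only that each iteration does at least as well as the moves of Algorithm 1. They remain valid if other moves, including those of [1], are tried as well and the best result is kept.

## 6 Conclusion

With axes and midpoints as its detection rule, Fission-Fusion $k$-means is accurate for clusters of arbitrary size, shape and overlap. Its approximation ratio is $\Theta(\min\{k,d\})$, and its recovery threshold is determined up to a constant. It remains open whether the midpoints can be omitted, and whether a nearly linear number of iterations suffices.

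## Appendix A. Proof for Theorem 3.1

The theorem follows from one lemma, which is proved below.

**Lemma A.1 (Improvement).** *Let $\beta$ be any $k$ centers, and put $\Lambda=\sum_j\Lambda_j$. Let $\delta\ge0$ be the decrease in $G$ achieved by one iteration from $\beta$. Then*
$$\Lambda\le C(\Gamma+k\delta\log n),\tag{5}$$
$$n_s\min_j\|\beta_j-\mu_s\|^2\le2\Lambda+2\Gamma,\tag{6}$$
$$-\Gamma\le G(\beta)-G^*\le\min\{k,d\}\,\Lambda.\tag{7}$$

**Proof of Theorem 3.1.** Let $G_\ell$ be the objective at iterate $\ell$, and let $V_\ell$ be the cost of its cells about their centroids. Step 3 gives $G_{\ell+1}\le V_\ell\le G_\ell$. The $G_\ell$ decrease strictly and the $V_\ell$ take finitely many values, so the algorithm terminates.

Call an iterate *settled* if $k\delta\log n\le\Gamma$. The final iterate has $\delta=0$ and is settled. Lemma A.1 gives (1)–(3) at every settled iterate, and (3) persists because $G$ decreases. It remains to count the iterates before the first settled one.

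Put $\Phi=G-G^*+2\Gamma$. By (7), $\Phi\ge\Gamma$. At an unsettled iterate, (5) and (7) give $\Phi\le B\delta$ with $B=O(k^2\log n)$. Thus $\Phi$ halves every $O(B)$ iterations.

First consider the iterates with $G_\ell>16nG^*$. Since $\Gamma\le G^*$, we have $G/2\le\Phi\le2G$ there. So $G_\ell$ and $V_\ell$ also halve every $O(B)$ iterations.

For all but the last of these iterates, $V_\ell>16nG^*$. Let $D$ be the largest diameter of a cell. Then $D^2/2\le V_\ell\le nD^2$, so $D>4\sqrt{G^*}$. Every point is within $\sqrt{G^*}$ of its reference mean. Hence two reference means are at a distance in $[D/2,3D/2]$.

That distance lies in $[h,kh]$, where $h$ is the length of the longest edge on the path joining them in a fixed minimum spanning tree of the means. Therefore
$$V_\ell\in\left[\tfrac29h^2,\ 4nk^2h^2\right]$$
for one of at most $k-1$ values of $h$. Each such interval contains $V_\ell$ for $O(B\log n)$ indices $\ell$. This phase lasts $O(kB\log n)$ iterations.

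Afterwards $\Gamma\le\Phi\le17nG^*\le17n^2\Gamma$. If $\Gamma>0$, a settled iterate occurs within $O(B\log n)$ more iterations. If $\Gamma=0$, then $G=0$ and the iterate is already settled. ∎

### A.1 Pieces

Fix $\beta$. Let $\lambda$ be the largest gain of a candidate, and let $r_j$ be the increase in $G$ when $\beta_j$ alone is removed. Point by point, removing $\beta_j$ costs no more after another center has been added. Steps 1 and 2 therefore give
$$r_j\ge\lambda-\delta\quad\text{for every }j.\tag{8}$$
Write $\bar x_P$ for the mean of $P$. Put $\delta_j=|A_j|\,\|\bar x_{A_j}-\beta_j\|^2$, with $\delta_j=0$ for an empty cell. Step 3 gives $\sum_j\delta_j\le\delta$.

Let $\Pi$ project onto the span of all $\beta_j$, $v_j$ and $\mu_s$. Its rank is at most $3k$.

A *piece* is a nonempty set $P=A_j\cap C_s$. It has cell $j$, *label* $s$, weight $w_p=|P|$ and position $p=\Pi\bar x_P$. We use $p$ to denote the piece as well, and write $j(p)$ and $s(p)$ for its cell and label. Define $\sigma_p\ge0$ by $w_p\sigma_p^2=\|E_P\Pi\|^2$. Then
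$$\|p-\mu_s\|\le\sigma_p,\qquad\sum_{x\in P}\langle e_x,v_j\rangle^2\le w_p\sigma_p^2,\qquad\sum_pw_p\sigma_p^2\le\Gamma.\tag{9}$$

For $c,c'$ in the range of $\Pi$,
$$\sum_{x\in P}\big(\|x-c\|^2-\|x-c'\|^2\big)=w_p\big(\|p-c\|^2-\|p-c'\|^2\big).\tag{10}$$
In particular, $\beta_{j(p)}$ is a nearest center to $p$. For any set $F$ of pieces in cell $j$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_{p\in F}w_p(p-\beta_j)\Big\|^2\le\Lambda_j\sum_{p\in F}w_p.\tag{11}$$

**Proof of (6) and (7).** By (11), $w_p\|p-\beta_{j(p)}\|^2\le\Lambda_{j(p)}$. A label has at most one piece in each cell, and
$$n_s\min_j\|\beta_j-\mu_s\|^2\le2\sum_{s(p)=s}w_p\big(\|p-\beta_{j(p)}\|^2+\sigma_p^2\big).\tag{12}$$
This proves (6). By (10),
$$G(\beta)-G^*=\sum_pw_p\big(\|p-\beta_{j(p)}\|^2-\|p-\mu_{s(p)}\|^2\big),\tag{13}$$
which lies between $-\Gamma$ and $k\Lambda$. Summing over an orthonormal basis gives $G(\beta)\le d\Lambda$. ∎

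We now prepare for (5). Choose a nearest center $\beta_{\pi(s)}$ to $\mu_s$, and call cell $\pi(s)$ the *home* of label $s$. Put
$$u_s=\mu_s-\beta_{\pi(s)},\qquad D_p=\|\beta_{j(p)}-\beta_{\pi(s(p))}\|,\qquad Z=\sum_pw_p(\sigma_p+D_p)^2 .$$
Let $Z_j$ be the part of $Z$ from cell $j$, and $Z^{(s)}$ the part from label $s$.

If $\beta_i$ is a nearest center to $y'$, then for all $y$ and $j$,
$$\|y-\beta_i\|^2-\|y-\beta_j\|^2\le2\|y-y'\|\,\|\beta_i-\beta_j\|.\tag{14}$$
Indeed, the left side is affine in $y$ with gradient $2(\beta_j-\beta_i)$, and it is nonpositive at $y'$.

Define the *margin* of a piece by
$$m_p=\min_{i\ne j(p)}\|p-\beta_i\|^2-\|p-\beta_{j(p)}\|^2 .$$
Reassigning whole pieces, and then applying (14) with $y'=\mu_{s(p)}$, gives
$$r_j\le\sum_{j(p)=j}w_pm_p,\qquad m_p\le2\sigma_pD_p\ \text{ if }j(p)\ne\pi(s(p)).\tag{15}$$

Set $\theta=1/250$. In Lemmas A.2 and A.3 we assume $\delta<\theta\lambda$. By (8), every $r_j$ is then at least $(1-\theta)\lambda>0$.

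### A.2 Midpoints Control Shared Clusters

**Lemma A.2.** $Z\le15000\,\Gamma$.

**Proof.** Call a label *contested* if one of its pieces has $D_p>100\sigma_p$. Let $q$ be the number of contested labels.

Fix a contested label $s$. Among its pieces with $D_p>100\sigma_p$, choose $p'$ with the largest $D_p$. Put $D=D_{p'}>0$, $i=j(p')$ and $h=\pi(s)$, so that $i\ne h$. Every piece of label $s$ has $D_p\le\max\{D,100\sigma_p\}$. Call such a piece *quiet* if $100\sigma_p<D$.

Let $p$ be quiet, with cell $j$. Then $D_p\le D$, $\|\beta_i-\beta_j\|\le2D$ and $\|p-p'\|\le D/50$. Applying (14) with $y'=\mu_s$ and with $y'=p'$ gives
$$\|p-\beta_h\|^2-\|p-\beta_j\|^2\le0.02D^2,\qquad\|p-\beta_i\|^2-\|p-\beta_j\|^2\le0.08D^2 .$$
At least one of $i,h$ differs from $j$, so $m_p\le0.08D^2$. Moreover, the midpoint $c=(\beta_i+\beta_h)/2$ satisfies
$$\|p-c\|^2=\tfrac12\|p-\beta_i\|^2+\tfrac12\|p-\beta_h\|^2-\tfrac14D^2\le\|p-\beta_j\|^2-\tfrac15D^2 .$$
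The gain of $c$ is at most $\lambda$. By (10), the quiet pieces of label $s$ therefore have total weight at most $5\lambda/D^2$. Summing over these pieces,
$$\sum w_pD_p^2\le5\lambda,\qquad\sum w_pm_p\le0.4\lambda.\tag{16}$$

Now let $p$ have label $s$ and not be quiet. Then $D$ and $D_p$ are at most $100\sigma_p$, and $\sigma_{p'}\le\sigma_p$. If $j(p)\ne h$, then (15) gives $m_p\le200\sigma_p^2$. If $j(p)=h$, then (14) with $y'=p'$ gives $m_p\le2(2\sigma_p)D\le400\sigma_p^2$.

A piece of an uncontested label outside its home also has $m_p\le200\sigma_p^2$, by (15).

At least $k-(k^*-q)\ge q$ cells are home to no uncontested label. Summing (15) over $q$ of them gives
$$(1-\theta)q\lambda\le0.4q\lambda+400\Gamma,$$
so $q\lambda\le800\Gamma$. All pieces other than the quiet ones have $D_p\le100\sigma_p$. By (16),
$$\sum_pw_pD_p^2\le5q\lambda+10^4\Gamma\le14000\,\Gamma .$$
Hence $Z\le(1+\sqrt{14000})^2\Gamma\le15000\,\Gamma$. ∎

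### A.3 Good Labels Are Fitted Well

Call cell $j$ *irregular* if $Z_j+\theta^2\Lambda_j>\theta\lambda$, and *regular* otherwise. Call a label *good* if its home is regular and is the home of no other label. Let $b$ be the number of labels that are not good.

**Lemma A.3.**
$$b\lambda\le2Z/\theta+2\theta\Lambda,\qquad\sum_{s\text{ good}}n_s\|u_s\|^2\le53Z+4\delta+12\theta\Lambda .$$

**Proof.** The number $\nu$ of irregular cells satisfies $\nu\lambda\le Z/\theta+\theta\Lambda$. If cell $j$ is home to no label, then (15) gives $(1-\theta)\lambda\le r_j\le Z_j$, so the cell is irregular.

Let $g$ be the number of good labels. Then $g$ regular cells are home to one label, and the other $k-\nu-g$ regular cells are each home to at least two. Thus $k\ge k^*\ge g+2(k-\nu-g)$. This gives $g\ge k-2\nu$ and $b\le2\nu$, which proves the first inequality.

Let $s$ be good. Put $j=\pi(s)$, $W=|A_j|$ and $\rho=\min_{i\ne j}\|\beta_i-\beta_j\|$. Reassigning all of $A_j$ to the center nearest to $\beta_j$ shows that
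$$r_j\le W\rho^2+2W\rho\|\bar x_{A_j}-\beta_j\|\le2W\rho^2+\delta_j .$$
Hence $W\rho^2\ge\lambda/3$.

Every piece in cell $j$ with a label other than $s$ has $D_p\ge\rho$. These pieces have total weight at most $Z_j/\rho^2\le3\theta W$. So the piece $p_0$ of label $s$ in cell $j$ has weight $w_0\ge(1-3\theta)W$. Write
$$w_0u_s=\sum_{j(p)=j}w_p(p-\beta_j)-\sum_{j(p)=j,\ s(p)\ne s}w_p(p-\beta_j)-w_0(p_0-\mu_s).$$
By the definition of $\delta_j$, (11) and (9), the three terms have squared norms at most $W\delta_j$, $3\theta W\Lambda_j$ and $WZ_j$. Therefore
$$W\|u_s\|^2\le4(\delta_j+3\theta\Lambda_j+Z_j).\tag{17}$$

Regularity gives $\theta\Lambda_j\le\lambda$ and $Z_j\le\theta\lambda$. So the right side of (17) is at most $13\lambda\le39W\rho^2$, and $\|u_s\|\le7\rho$. Every piece of label $s$ outside cell $j$ has $D_p\ge\rho$. It follows that
$$n_s\|u_s\|^2\le W\|u_s\|^2+49Z^{(s)} .$$
Distinct good labels have distinct homes. Summing and using (17) proves the second inequality. ∎

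### A.4 Axes Control the Remaining Labels

For a piece $p$ with cell $j$ and label $s$, put $t_p=\langle\mu_s-\beta_j,v_j\rangle$. The next bound does not depend on how many cells share the label.

**Lemma A.4.** *For every label $s$, we have $\sum_{s(p)=s}w_pt_p^2\le\lambda+Z^{(s)}$.*

**Proof.** By (10) and (14), assigning all of $C_s$ to $\beta_{\pi(s)}$ increases its cost by at most $\sum_{s(p)=s}2w_p\sigma_pD_p\le Z^{(s)}/2$. Hence every candidate $c$ satisfies
$$n_s\big(\|u_s\|^2-\|\mu_s-c\|^2\big)=\sum_{x\in C_s}\big(\|x-\beta_{\pi(s)}\|^2-\|x-c\|^2\big)\le\lambda+\tfrac12Z^{(s)} .$$
For a piece $p$ of label $s$ in cell $j$, take $c=\beta_j+t_pv_j$. By (14) with $y=\mu_s$ and $y'=p$,
$$\|\mu_s-c\|^2=\|\mu_s-\beta_j\|^2-t_p^2\le\|u_s\|^2+2\sigma_pD_p-t_p^2 .$$
Thus $t_p^2\le(\lambda+Z^{(s)}/2)/n_s+2\sigma_pD_p$. Multiply by $w_p$ and sum. ∎

**Proof of (5).** For $x\in A_j$ put $y_x=\langle x-\beta_j,v_j\rangle$. Then $\Lambda/2\le\sum_xy_x^2$.

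Suppose first that $\delta\ge\theta\lambda$. Within one cell, list the positive values of $y_x$ as $y_1\ge y_2\ge\cdots$. The candidate $\beta_j+y_mv_j$ gains at least $my_m^2$, so $y_m^2\le\lambda/m$. The same holds for the negative values. Hence
$$\Lambda\le4k(1+\ln n)\lambda\le Ck\delta\log n .$$

Now suppose that $\delta<\theta\lambda$. For good labels use $|t_p|\le\|u_s\|+D_p$, and for the others use Lemma A.4. With Lemma A.3, this gives
$$\sum_pw_pt_p^2\le2\sum_{s\text{ good}}n_s\|u_s\|^2+2Z+b\lambda\le608Z+8\delta+26\theta\Lambda .$$
For $x$ in the piece $p$ of cell $j$, we have $y_x=\langle e_x,v_j\rangle+t_p$. By (9),
$$\Lambda/2\le2\Gamma+2\sum_pw_pt_p^2\le2\Gamma+1216Z+16\delta+52\theta\Lambda .$$
Since $52\theta<1/4$, Lemma A.2 yields $\Lambda\le C(\Gamma+\delta)$. This completes the proof of Lemma A.1. ∎

## Appendix B. Proof of Theorem 3.2

**Lemma B.1 (One Lloyd Step).** *Suppose $\varepsilon\le1/32$ and $\|\beta_s-\mu_s\|\le\Delta_s/4$ for all $s$. Let $a=(a_1,\dots,a_k)$ be the result of one Lloyd step from $\beta$. Then*
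$$|A_s\triangle C_s|\le16\varepsilon n_s,\qquad\|a_s-\mu_s\|\le24\varepsilon\Delta_s,\qquad G(a)\le G^*+1152\,\varepsilon\Gamma .$$

**Proof.** Form pieces as in Appendix A, now projecting onto the span of all $\beta_s$, $a_s$ and $\mu_s$.

Consider a piece $C_s\cap A_t$ with $s\ne t$, and put $R=\|\mu_s-\mu_t\|$. Since $\|p-\beta_t\|\le\|p-\beta_s\|$, we have $\|p-\mu_t\|\le\sigma_p+R/2$. The triangle inequality then gives $R\le4\sigma_p$ and $\|p-\mu_t\|\le3\sigma_p$.

Let $\Gamma_s$ be the sum of $w_p\sigma_p^2$ over the pieces in $A_s\triangle C_s$. Then $\Gamma_s\le\Gamma$ and $\sum_s\Gamma_s\le2\Gamma$. Each of these pieces has $\sigma_p\ge\Delta_s/4$, so
$$|A_s\triangle C_s|\le16\Gamma_s/\Delta_s^2\le16\varepsilon n_s .$$
In particular $|A_s|\ge n_s/2$. The residuals of $C_s$ sum to zero. Summing over the same pieces therefore gives
$$|A_s|\,\|a_s-\mu_s\|\le3\sum w_p\sigma_p\le12\Gamma_s/\Delta_s .$$
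Hence $n_s\|a_s-\mu_s\|^2\le576\varepsilon\Gamma_s$, which proves the second claim. The third follows from $G(a)\le G^*+\sum_sn_s\|a_s-\mu_s\|^2$. ∎

**Approximate recovery.** For small $\varepsilon_0$, inequality (2) puts a center within $\Delta_s/4$ of each $\mu_s$ at a settled iterate. These balls are disjoint, so Lemma B.1 applies after relabeling. By Step 3, the output has objective at most
$$G(a)\le G^*+1152\varepsilon\Gamma\le G^*+\Gamma .$$
For the output, (13) now gives $\sum_pw_p\|p-\beta_{j(p)}\|^2\le2\Gamma$. By (12),
$$n_s\min_j\|\beta_j-\mu_s\|^2\le6\Gamma\le n_s\Delta_s^2/16 .$$
So Lemma B.1 applies to the output too, and bounds $|A_s\triangle C_s|$.

**Exact recovery.** At termination $\beta=a$. Thus $\eta_s=\beta_s-\mu_s$ has norm at most $\Delta_s/8$.

Let $x\in C_s\cap A_t$ with $s\ne t$. Put $v=\mu_t-\mu_s$ and $R_x=\|v\|$. The inequality $\|x-\beta_t\|\le\|x-\beta_s\|$ gives
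$$2\langle e_x,v+\eta_t-\eta_s\rangle\ge\|v+\eta_t\|^2-\|\eta_s\|^2\ge\tfrac34R_x^2 .$$
By (4), $\langle e_x,\eta_t-\eta_s\rangle\ge R_x^2/8$. Since $R_x\ge\max\{\Delta_s,\Delta_t\}$,
$$R_x^2\le128\Big(\frac{\langle e_x,\eta_s\rangle^2}{\Delta_s^2}+\frac{\langle e_x,\eta_t\rangle^2}{\Delta_t^2}\Big).$$
Let $Q$ be the sum of $R_x^2$ over all misassigned points. Let $Q_s$ be the sum over $A_s\triangle C_s$, so that $\sum_sQ_s=2Q$. Since $\|E\|^2\le\Gamma$,
$$Q\le128\,\Gamma\sum_s\|\eta_s\|^2/\Delta_s^2 .$$

Put $M_s=|A_s\triangle C_s|$, which is at most $\min\{n_s,Q_s/\Delta_s^2\}$. We have
$$|A_s|\,\eta_s=\sum_{x\in A_s\setminus C_s}(x-\mu_s)-\sum_{x\in C_s\setminus A_s}e_x .$$
In the first sum, $x-\mu_s$ is $e_x$ plus a vector of norm $R_x$. Therefore
$$|A_s|\,\|\eta_s\|\le\sqrt{M_s}\,\|E\|+\sqrt{M_sQ_s}\le2\sqrt{n_sQ_s},$$
and $\|\eta_s\|^2\le16Q_s/n_s$. Combining the bounds gives $Q\le4096\,\varepsilon Q$. For $\varepsilon_0<1/4096$ this forces $Q=0$. ∎

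## Appendix C. Proofs of Proposition 2.2 and Corollary 3.3

**Proposition 2.2(1).** The matrix $E$ has $n$ rows, so $G^*\le n\|E\|^2$. Projecting onto its leading right singular vector gives $\Gamma\ge\|E\|^2$. Each sum in Definition 2.1 is at most $\|E\Pi\|_F^2\le\min\{G^*,3k\|E\|^2\}$.

**Proposition 2.2(2).** Fix a part $P\subset C_s$ of a maximizing partition. Put $a=\|E_P\|$, and let $y_x$ be the coordinate of $e_x$ along a leading right singular vector of $E_P$. Let $I=\lceil\log_2(2\sqrt n)\rceil$.

Divide $P$ into layers by the sign of $y_x$ and by the ranges $2^{-i-1}a<|y_x|\le2^{-i}a$, for $0\le i<I$. The remaining points contribute at most $a^2/4$ to $\sum y_x^2=a^2$.

Serving a layer $S$ from its own mean instead of $\mu_s$ saves
$$|S|\,\|\bar x_S-\mu_s\|^2\ge\tfrac14\sum_{x\in S}y_x^2 .$$
So $2I+1\le5+\log_2n$ centers save at least $3a^2/16$ on $P$. Summing over the at most $k^2$ parts gives $G^*-\mathrm{OPT}_K\ge3\Gamma/16$.

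**Proposition 2.2(3).** Define $\Gamma'$ as $\Gamma$, with $\xi_x$ in place of $e_x$. Let $\bar\xi_s$ be the mean of $\xi_x$ over $C_s$. Then $e_x=\xi_x-\bar\xi_s$ and $\sum_sn_s\|\Pi\bar\xi_s\|^2\le\Gamma'$. Hence $\Gamma\le4\Gamma'$.

Fix one of the at most $k^n$ partitions. For every $\Pi$, the square root of the sum defining $\Gamma'$ is at most the supremum of
$$\sum_P\sum_{x\in P}a_x\langle\xi_x,Vu_P\rangle .$$
Here $a\in\mathbb R^n$, $V\in\mathbb R^{d\times3k}$ and $u_P\in\mathbb R^{3k}$ satisfy $\|a\|\le1$, $\|V\|\le1$ and $\max_P\|u_P\|\le1$.

Each value of this trilinear form is $\sigma$-sub-Gaussian. Its supremum is at most twice its maximum over $1/6$-nets of the three unit balls. The product of these nets can be taken of size at most $13^{\,n+3kd+3k^3}$. A union bound gives $\Gamma'\le C\sigma^2(n\log k+kd+k^3)$ with probability at least $1-e^{-n}$. ∎

**Corollary 3.3.** Part (a) follows from Proposition 2.2(1).

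For (b), serving $C_s$ from the nearest other mean shows that $\mathrm{OPT}_{k-1}-\mathrm{OPT}_k\le n_s\Delta_s^2$. Now apply Proposition 2.2(2).

For (c), work on the event just obtained for $\Gamma'$. Both $n_s\|\bar\xi_s\|^2$ and $\|\xi_x\|^2$ are at most $\Gamma'$. So for $x\in C_s$, both $\|\bar\xi_s\|$ and $\|\xi_x\|/n_s$ are at most $\frac1{100}\min_{t\ne s}\|\mu_s^0-\mu_t^0\|$. Distances between empirical means are thus within $2\%$ of the true ones, and $\varepsilon\le\varepsilon_0$.

To check (4), let $x\in C_s$ and $v=\mu_t-\mu_s$. The vector $v'=v+\xi_x/n_s$ is independent of $\xi_x$. Outside an event of probability $n^{-3}$,
$$\langle e_x,v\rangle\le\langle\xi_x,v'\rangle+\|\bar\xi_s\|\,\|v\|\le\sigma\sqrt{6\ln n}\,\|v'\|+\|v\|^2/50 .$$
Since $\|v'\|\le2\|v\|$, the additional hypothesis makes this at most $\|v\|^2/4$. A union bound over $x$ and $t$ finishes the proof. ∎

## Appendix D. Proof of Theorem 3.4

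All three examples are products. Let $\mathcal Y$ consist of $2k$ points forming $k$ pairs. Assume that each pair is at distance $2\tau$, that this is the least distance in $\mathcal Y$, and that each point is strictly nearest to the midpoint of its own pair. Let $\mathcal Z$ be a multiset of $M$ points with mean zero.

Take $X=\mathcal Y\times\mathcal Z$. Place the centers $\beta$ at the pair midpoints, in the subspace $H=\{z=0\}$. This is a fixed point of Lloyd's algorithm.

**Lemma D.1 (Trap).** *Lloyd's algorithm, started from any $k$ centers in $H$, never reaches an objective below $G(\beta)$. Moreover:*

*(a) If $\|\sum_{z\in\mathcal Z}zz^\top\|<M\tau^2$, then all axes lie in $H$.*

*(b) Suppose $\|\sum_{z\in S}z\|^2\le g|S|$ for all $S\subset\mathcal Z$, where $g<M\tau^2/4$. Then the optimal 2-means centers of every cell lie in $H$.*

**Proof.** If the centers lie in $H$, each cell is a union of fibers $\{y\}\times\mathcal Z$. Its centroid then lies in $H$.

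A set of $m$ points of $\mathcal Y$ has cost at least $2(m-1)\tau^2$ about its mean. So any $k$-clustering of $\mathcal Y$ costs at least $2k\tau^2$, which the pairs attain. Thus $\beta$ is optimal among centers in $H$, and the first claim follows.

The scatter matrix of a cell is block diagonal. It has eigenvalue $2M\tau^2$ along the pair, and its $z$-block is $2\sum zz^\top$. This proves (a).

For (b), a cell consists of two fibers. Consider a split whose smaller side $S$ has $a$ points in one fiber and $b\le a$ in the other. Put $m=a+b\le M$ and $t=M-a+b$. The split into the two fibers is the case $t=0$. Relative to that split, the cost in the $y$-coordinates rises by
$$4\tau^2\Big(\frac{ab}m+\frac{(M-a)(M-b)}{2M-m}\Big)\ge2\tau^2t .$$
The cost in the $z$-coordinates falls by at most $2\|\sum_Sz\|^2/m$. Since $\mathcal Z$ has mean zero,
$$\Big\|\sum_Sz\Big\|^2\le2g\big(\min\{a,M-a\}+b\big)\le2g\min\{m,t\}.$$
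Since $m+t\ge M$, we have $\min\{m,t\}/m\le2t/M$. The fall is therefore at most $8gt/M$, which is less than $2\tau^2t$ when $t>0$. So the split into fibers is the unique optimum. ∎

Under (a), all candidates lie in $H$, so Algorithm 1 stops at $\beta$. Under (b), every move allowed in part 3 of the theorem stays in $H$ and fails to improve $\beta$.

**Parts 1 and 3.** Let $\mathcal Y=\{4j\pm1:1\le j\le k\}\subset\mathbb R$, so that $\tau=1$. Choose positive integers $m\le d-1$ and $T$ with $4mT\le k$. Put $M=k^34^T$ and $R^2=M/24$.

On each of $m$ coordinate axes, and for each $0\le t<T$, put $4^t$ points of $\mathcal Z$ at each of $\pm R2^{-t}$. Put the remaining points of $\mathcal Z$ at the origin. Then
$$G(\beta)\ge2k\cdot2mTR^2=kM\,mT/6 .$$

We next exhibit a better solution. With $\lceil k/2\rceil$ centers, all points with $z=0$ can be served within distance $3$. Use one further center for each of the $2mT\le\lfloor k/2\rfloor$ nonzero values of $z$. These centers serve at most $2km4^T$ points, each within distance $2k$. Therefore
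$$\mathrm{OPT}_k\le18kM+8k^3m4^T\le20kM,$$
and $G(\beta)/\mathrm{OPT}_k\ge mT/120$.

For part 1, take $T=1$ and $m=\min\{d-1,\lfloor k/4\rfloor\}$. Then $\|\sum zz^\top\|=2R^2<M$, so Lemma D.1(a) applies.

For part 3, take $m=1$ and $T=k/4$. The $i$-th largest positive value in $\mathcal Z$ is at most $2R/\sqrt{3i}$, and $\mathcal Z$ is symmetric. Hence $|\sum_Sz|^2\le\frac{16}3R^2|S|=\frac29M|S|$ for all $S$, so Lemma D.1(b) applies.

**Part 2.** Let $\mathcal Y$ be the standard basis of $\mathbb R^{2k}$, paired arbitrarily, so that $\tau^2=1/2$. Let $\mathcal Z$ be the $k$ vertices of a centered regular simplex with squared side $2k/9$. Then $\|\sum zz^\top\|=k/9<k/2$, so Algorithm 1 stops at $\beta$.

The reference clusters are the sets $\mathcal Y\times\{z\}$. Each has $2k$ points, two in every cell. Direct computation gives
$$n=2k^2,\qquad G^*=n-k,\qquad\|E\|^2=k,\qquad n_s\Delta_s^2=4k^2/9 .$$
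Together with $\Gamma\le G^*$, this proves the first item.

For the second item, let $v$ be a unit vector, let $x$ be uniform on a cluster, and put $\zeta=\langle e_x,v\rangle$. Then $\mathbb E\zeta=0$, $\zeta^2\le1$ and $\mathbb E\zeta^2\le1/(2k)$. Convexity gives $\mathbb E\exp(\zeta^2\ln(2k+1))\le2$. So $\zeta$ is sub-Gaussian with $\sigma^2=O(1/\log k)$, while $\Delta_s^2=2k/9$.

For the third item, $k\ge18$ ensures that distinct data points satisfy $\|x-x'\|^2\ge2+\frac12\|z-z'\|^2$. The cost of a set $P$ about its mean is $|P|^{-1}$ times the sum of its pairwise squared distances. It is therefore at least $|P|-1$ plus half the cost of its $z$-coordinates. Thus $\mathrm{OPT}_m\ge n-m$ and $\mathrm{OPT}_k=n-k$, so $\mathrm{OPT}_k-\mathrm{OPT}_m\le m$.

With $k-1$ centers, some vertex of $\mathcal Z$ is at least half a side away from the $z$-coordinate of every center. The $z$-cost is then at least $2k\cdot k/18$. Hence $\mathrm{OPT}_{k-1}-\mathrm{OPT}_k\ge k^2/18$. ∎
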